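# Unbiased estimation from matvecs: What can be estimated, and why leaving one out is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace estimators such as XTrace come from a search for unbiased estimators with small variance. This paper determines which functions of a matrix can be estimated without bias from $m$ matrix–vector products (matvecs). The criterion is an explicit system of differential equations, and the least possible bias is the distance to its polynomial solutions. In particular, neither adaptive queries nor transposes ever reduce the worst-case bias. For spectral functions of a symmetric matrix, one matvec is worth exactly two Girard–Hutchinson samples in this respect. The paper also shows that the leave-one-out design is universal: every square-integrable unbiased trace estimator built from a Gaussian sketch is a limit of leave-one-out estimators. As an application, the least bias for estimating the free energy $\log\operatorname{tr}A$ is found to be $m^{-(2+o(1))m}$.

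## 1. Introduction

Many randomized algorithms estimate a number $Q(A)$ from a few matvecs with a matrix $A$. Epperly, Tropp, and Webber [7] treat the design of these algorithms as a problem in statistics. They invoke a principle of Halmos [13]: an unbiased estimator with least variance must treat exchangeable samples symmetrically. They enforce this symmetry with a leave-one-out construction, which yields XTrace and XNysTrace.

That principle is only part of Halmos's theory. For independent samples from an unrestricted distribution, Halmos identified the quantities that have an unbiased estimator at all. He also proved that the symmetric unbiased estimator is unique. Neither result carries over directly. Matvecs can be chosen adaptively, and XNysTrace and the Girard–Hutchinson estimator are different symmetric unbiased estimators built from the same data. Two questions follow.

> **Existence problem:** Which quantities $Q(A)$ have an unbiased estimator that uses $m$ matvecs?

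> **Classification problem:** Does the leave-one-out construction miss any unbiased estimators?

This paper answers the first question for adaptive algorithms and the second for Gaussian sketches. The two answers rest on the two fundamental theorems of classical invariant theory.

### 1.1. Estimators built from matvecs

We treat two spaces $\mathbb M$ of inputs, each with the inner product $\langle X,A\rangle=\operatorname{tr}(X^\top A)$ and a rank parameter $r$. Throughout, $m\ge1$.

- **General case:** $\mathbb M=\mathbb R^{N\times N}$ and $r=m$.
- **Symmetric case:** $\mathbb M$ consists of the real symmetric $N\times N$ matrices, and $r=2m$.

An *$m$-matvec estimator* is a randomized algorithm, specified by Borel maps, that makes $m$ queries $A\omega$ or $A^\top\omega$ and returns a real number $T$. Each query may depend on the earlier answers. We always require $\mathbb E|T|$ to be bounded on compact subsets of the allowed inputs.

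A *sketch estimator* is a Borel function $T(\Omega,A\Omega)$, where $\Omega=[\omega_1\ \cdots\ \omega_m]$ is an $N\times m$ standard normal matrix. It is *polynomial* if $T$ is a polynomial, and *exchangeable* if reordering the test vectors does not change it.

#### 1.1.1. Leave-one-out estimators

We call a trace estimator *leave-one-out* if it is an average of sketch estimators of the following kind:

$$T=\frac1m\sum_{i=1}^m T_i,\qquad \mathbb E[T_i\mid\Omega_{-i}]=\operatorname{tr}A\quad\text{for every input }A.\tag{1.1}$$

The Girard–Hutchinson estimator [9, 16] takes $T_i=\omega_i^\top A\omega_i$. On positive-semidefinite (psd) inputs, XNysTrace takes $T_i=\operatorname{tr}B_i+\omega_i^\top(A-B_i)\omega_i$, where $B_i$ is a Nyström approximation built without $\omega_i$. The conditional identity in (1.1) drives the variance analysis in [7].

An estimator can have this form without displaying it. For $m=2$, put $\xi_i=\omega_i^\top A\omega_i$ and $T=(\omega_1^\top\omega_2)(\omega_2^\top A\omega_1)$. Since $\mathbb E[T\mid\omega_i]=\xi_i$, the estimator is biased once either test vector is fixed. Nevertheless, (1.1) holds with $T_1=T+\xi_1-\xi_2$ and $T_2=T+\xi_2-\xi_1$.

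### 1.2. A differential criterion

For a polynomial $R$ on $\mathbb M$, let $R(\partial)$ be the differential operator in $A$ defined by $R(\partial)e^{\langle X,A\rangle}=R(X)e^{\langle X,A\rangle}$. Every linear functional revealed by $m$ matvecs has the form $\langle X,A\rangle$ with $\operatorname{rank}X\le r$. This suggests the equations

$$\Delta(\partial)\,Q=0\quad\text{for every }(r+1)\times(r+1)\text{ minor }\Delta.\tag{1.2}$$

The condition is empty when $r\ge N$. Let $\mathcal S_m$ denote the space of real polynomials that satisfy (1.2).

### 1.3. Theoretical guarantees

For a set $\mathcal K\subset\mathbb M$, define the least worst-case bias

$$\operatorname{bias}_m(Q,\mathcal K):=\inf_T\ \sup_{A\in\mathcal K}\big|\mathbb E\,T-Q(A)\big|,$$

where $T$ ranges over all $m$-matvec estimators.

**Theorem 1.1 (Existence).**

**(a)** *Let $\mathcal K\subset\mathbb M$ be compact and convex with nonempty interior, and let $Q$ be continuous on $\mathcal K$. Then*

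$$\operatorname{bias}_m(Q,\mathcal K)=\inf_{P\in\mathcal S_m}\ \sup_{\mathcal K}|P-Q|.$$

*The left side is unchanged if we allow only exchangeable polynomial sketch estimators. It is zero if and only if (1.2) holds, in the sense of distributions, in the interior of $\mathcal K$.*

**(b)** *Let $Q$ be real analytic near $A_0$. Some $m$-matvec estimator is exactly unbiased for $Q$ on a neighborhood of $A_0$ if and only if (1.2) holds near $A_0$. In that case, an exchangeable sketch estimator with locally bounded variance suffices. If $Q$ is entire, this estimator is unbiased on all of $\mathbb M$.*

For functions of the eigenvalues, the problem reduces to Halmos's setting of independent scalar samples.

**Corollary 1.2 (One matvec is worth two samples).** *In the symmetric case of Theorem 1.1(a), suppose that $Q$ and $\mathcal K$ are invariant under orthogonal conjugation. Then $\operatorname{bias}_m(Q,\mathcal K)$ is the infimum of the worst-case bias over the statistics*

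$$h(\omega_1^\top A\omega_1,\ \dots,\ \omega_{2m}^\top A\omega_{2m}),$$

*where $h$ is a symmetric polynomial and the $\omega_j$ are independent standard normal vectors. The means of these statistics are exactly the orthogonally invariant members of $\mathcal S_m$.*

The next result takes the place of Halmos's uniqueness theorem.

**Theorem 1.3 (Classification).** *Let $T$ be a sketch estimator that is unbiased for the trace on $\mathbb M$.*

**(a)** *If $T$ is polynomial, then it has the form (1.1) with polynomial $T_i$.*

**(b)** *Draw $A$ from the standard normal distribution on $\mathbb M$, independently of $\Omega$. If $\mathbb E\,T^2<\infty$, then there are polynomial leave-one-out estimators $T^{(n)}$ with $\mathbb E|T^{(n)}-T|^2\to0$.*

*When $T$ is exchangeable, the basic estimators can be obtained from one rule by leaving out each test vector in turn.*

Along a subsequence, the variances of the $T^{(n)}$ converge to the variance of $T$ at almost every fixed input. The proof also applies to any other quantity $Q$: two unbiased estimators differ by terms with zero mean given $\Omega_{-i}$, in the same exact or limiting sense. All proofs appear in Section 4.

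### 1.4. Consequences and limitations

These results have three consequences for algorithm design.

1. **A test for unbiasedness.** Existence of an unbiased estimator can be decided by differentiating $Q$.
2. **Adaptivity does not help with bias.** Krylov iteration, deflation, and transposes can reduce variance, but they cannot lower the least worst-case bias.
3. **Leaving one out loses nothing.** For Gaussian sketches, the search for an unbiased estimator can be confined to the form (1.1).

The estimators in Theorem 1.1 may have very large variance, and we do not propose them as practical algorithms. Theorem 1.3 does not address data from several passes, or nonpolynomial estimators that are unbiased only on the psd cone.

### 1.5. A brief history of unbiased estimation from matvecs

The estimators of Girard [9] and Hutchinson [16] are unbiased, as are Hutch++ [20] and the estimators in [7]. Wimmer, Wu, and Zhang [25] found the best linear nonadaptive unbiased trace estimator. Hallman [12] studied the invariance properties that an admissible unbiased trace estimator must have. These works do not describe the whole class of unbiased estimators.

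Beyond the trace, fixed-budget unbiased estimators are known for spectral moments [18] and the reciprocal of the determinant [23]. For general spectral sums, the usual remedy is to truncate a series at a random degree [1, 14].

Chewi et al. [4] and Dereziński, Epperly, and Meyer [6] prove lower bounds for adaptive estimation of spectral sums. Their bounds concern algorithms that are accurate with constant probability, in dimensions much larger than the budget. They do not exclude unbiased estimators with large variance. Theorem 1.1 is an identity that holds in every dimension and for every continuous quantity.

Several ideas below have precedents. In the general case with $N=2$ and $m=1$, condition (1.2) is John's equation for the X-ray transform [17]. The rank of a Fourier frequency is used in quantum query lower bounds [2, 5]. Spiess [24] showed that unbiased estimators of treatment effects have a leave-one-out form. Kudla and Rallis [19] describe the invariant distributions for the group action that appears in our symmetric case. The lower bound in Section 4.7 uses a matrix version of a linear relation among simplex splines; compare [21].

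### 1.6. Outline

Section 2 gives examples, Section 3 treats the free energy, and Section 4 contains the proofs.

### 1.7. Notation

The matrix $\Omega_{-i}$ is $\Omega$ without its $i$th column. The transpose $\top$ never conjugates. For a polynomial $P$, we write $\|P\|$ for the maximum of $|P|$ on the complex Frobenius unit ball. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

## 2. Examples

### 2.1. Applying the criterion

Consider the symmetric case, and assume that $k:=2m+1\le N$. Each function below is analytic on a connected domain, so failure of (1.2) anywhere implies failure on every open subset.

**Functions of the trace.** We have $\Delta(\partial)g(\operatorname{tr}A)=\Delta(I)\,g^{(k)}(\operatorname{tr}A)$. Thus $g(\operatorname{tr}A)$ has an unbiased estimator exactly when $g$ is a polynomial of degree at most $2m$. This excludes $\log\operatorname{tr}A$ and $1/\operatorname{tr}A$.

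**Thermal averages.** Let $B$ be symmetric and not a multiple of $I$. A suitable traceless directional derivative of $\operatorname{tr}(BA)/\operatorname{tr}A$ equals $1/\operatorname{tr}A$. Derivatives of solutions are solutions, so this ratio has no unbiased estimator.

**Powers of the determinant.** On positive-definite matrices, the symmetric Cayley identity [3] reads

$$\Delta(\partial)(\det A)^s=s\left(s+\tfrac12\right)(s+1)\cdots(s+m)\,(\det A)^s\,\Delta(A^{-1}).$$

Hence (1.2) holds exactly for $s\in\{0,-\tfrac12,-1,\dots,-m\}$. In particular, estimable quantities need not be polynomials in $A$.

### 2.2. Choice of test vectors

The Gaussian hypothesis in Theorem 1.3 cannot be replaced by isotropy.

**Proposition 2.1 (Random signs).** *Take the general case with $N=3$ and $m=2$, and draw the test vectors uniformly from $\{\pm1\}^3$. There is an exchangeable unbiased trace estimator, polynomial in $A$, that is not a limit of leave-one-out estimators in the sense of Theorem 1.3(b).*

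## 3. Application: Free energy

The quantum experiments in [7] estimate a partition function $\operatorname{tr}A$ from matvecs with $A=\exp(-\beta H)$. The free energy is proportional to $\log\operatorname{tr}A$. Taking the logarithm of the Gaussian Girard–Hutchinson estimate gives a bias of order $1/m$, already for a rank-one matrix.

Section 2.1 shows that the bias cannot be removed. The next theorem says how far it can be reduced when the partition function is known within a factor of two.

**Theorem 3.1 (Least bias for the free energy).** *Let $\mathcal K=\{A\succeq0:1\le\operatorname{tr}A\le2\}$, let $k=2m+1$, and assume $N\ge2k$. Then*

$$\left(\frac1{4k}\right)^{k}\le\operatorname{bias}_m(\log\operatorname{tr},\mathcal K)\le\left(\frac{30\log k}{k}\right)^{k}.$$

The least bias is therefore $m^{-(2+o(1))m}$, uniformly in $N\ge 4m+2$. By Corollary 1.2, this rate is attained by a function of $2m$ ordinary Girard–Hutchinson samples.

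## 4. Theoretical analysis

### 4.1. Tools

For $N\times m$ matrices $Z$ and $\Omega$, define

$$X(Z,\Omega)=\begin{cases}Z\Omega^\top&\text{(general case)},\\ \tfrac12(Z\Omega^\top+\Omega Z^\top)&\text{(symmetric case)}.\end{cases}$$

In both cases, $\langle X,A\rangle=\operatorname{tr}(Z^\top A\Omega)$.

As $Z$ and $\Omega$ range over complex matrices, $X$ covers the cone $V$ of matrices of rank at most $r$ in the complexification of $\mathbb M$. Moreover, the unit ball of $V$ is covered by a bounded set of pairs. In the general case, use the SVD. In the symmetric case, use the Takagi factorization $X=W_1W_1^\top+W_2W_2^\top$, and take $Z=W_1+\mathrm iW_2$ and $\Omega=W_1-\mathrm iW_2$.

The map $X$ is invariant under a group $\mathsf G$. In the general case, $\mathsf G=\mathrm{GL}_m(\mathbb C)$ acts by $(Z,\Omega)\mapsto(ZB^{-\top},\Omega B)$. In the symmetric case, $\mathsf G\cong\mathrm O_{2m}(\mathbb C)$ acts by $[Z\ \Omega]\mapsto[Z\ \Omega]g$, where $gJg^\top=J$ and $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.

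**Fact 4.1 (Fundamental theorems of invariant theory [10, §§5.2, 12.2]).**

1. Every $\mathsf G$-invariant polynomial in $(Z,\Omega)$ equals $R\circ X$ for some polynomial $R$.
2. We have $R\circ X=0$ if and only if $R$ lies in the ideal generated by the $(r+1)\times(r+1)$ minors.

**Fact 4.2 (Ehrenpreis–Malgrange approximation [15, §7.6]).** On a convex open set, every smooth solution of a finite system $R_l(\partial)u=0$ is a locally uniform limit of finite sums of solutions of the form polynomial times exponential.

**Fact 4.3 (Extension with bounds).** There are constants $C,\rho$ such that every holomorphic function $h$ on $V$ has an entire extension bounded on the unit ball by $C\sup\{|h(X)|:X\in V,\ \|X\|_{\rm F}\le\rho\}$. This is Cartan's extension theorem [11, Ch. VIII] combined with the open mapping theorem.

Finally, $(R,P)\mapsto R(\partial)P$ is an inner product on the real homogeneous polynomials of degree $d$, and

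$$P(\partial)\langle X,\cdot\rangle^d=d!\,P(X).\tag{4.1}$$

Since minors are homogeneous, each homogeneous Taylor term of an analytic solution of (1.2) belongs to $\mathcal S_m$.

### 4.2. The mean of an adaptive estimator

We begin with the necessity of the criterion.

**Proposition 4.4.** *On any open set of allowed inputs, the mean of an $m$-matvec estimator satisfies (1.2) in the sense of distributions.*

*Proof.* Let $\varphi$ be a smooth function with compact support in the open set, and put $\psi=\Delta(\partial)\varphi$. By Fubini's theorem, we may fix the random seed. It suffices to show that $\int T\psi\,\mathrm dA=0$ for a deterministic estimator with $T\psi$ integrable.

A *cell of level $j$* is the set of matrices in $\mathbb M$ that produce a given sequence of first $j$ answers. These answers determine the first $j$ queries, so each cell is an affine subspace. We show by downward induction on $j$ that $T\psi$ has integral zero over every cell on which it is integrable.

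A cell of level $m$ is a translate of the space $\mathcal N$ of matrices for which its $m$ queries all return zero. Every element of $\mathcal N^\perp$ is a sum of $m$ matrices $z\omega^\top$ or $\omega z^\top$, symmetrized in the symmetric case. It therefore has rank at most $r$. The Fourier transform of $\psi$ is a multiple of $\Delta\cdot\widehat\varphi$, so it vanishes on $\mathcal N^\perp$. By the Fourier slice theorem, $\psi$ integrates to zero over every translate of $\mathcal N$. Since $T$ is constant on the cell, the claim holds at level $m$.

On a cell of level $j<m$, the next query is fixed. The cell thus splits into parallel cells of level $j+1$, and Fubini's theorem gives the inductive step. The only cell of level zero is $\mathbb M$. ∎

### 4.3. Constructing unbiased estimators

Next, we estimate each polynomial solution. The norm bound will let us sum Taylor series. In this subsection, $C$ denotes constants that depend only on $N$ and $m$.

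**Proposition 4.5.** *Let $P\in\mathcal S_m$ be homogeneous of degree $d$. Let $X=X(Z,\Omega)$ with $Z,\Omega$ independent and standard normal. There is a real homogeneous polynomial $W$ of degree $d$ such that, for all $A\in\mathbb M$,*

$$P(A)=\mathbb E\big[W(X)\langle X,A\rangle^d\big],\qquad\big\|W(X)\langle X,A\rangle^d\big\|_2\le C^{d+1}\|P\|\,\|A\|_{\rm F}^d.$$

*Proof.* Assume $d\ge1$, since constants are trivial. Consider the finite-dimensional space of random variables $R(X)$, with $R$ real and homogeneous of degree $d$. If $R(X)=0$ almost surely, Fact 4.1(2) gives $R(\partial)P=0$. Hence $R(X)\mapsto R(\partial)P/d!$ is a well-defined linear functional. Let $W(X)$ represent it in $L^2$. Choosing $R=\langle\cdot,A\rangle^d$ and using (4.1) gives the identity.

To bound this functional, write $M_R$ for the maximum of $|R|$ on the unit ball of $V$. Apply Fact 4.3 to $R|_V$, and let $R'$ be the degree-$d$ Taylor term of the extension. Because $V$ is a cone, $R'=R$ on $V$, so $R'(\partial)P=R(\partial)P$. Cauchy's inequality gives $\|R'\|\le C^{d+1}M_R$. Expanding in monomials and bounding their coefficients by Cauchy's inequality, we obtain

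$$|R(\partial)P|/d!\le C^d\|R'\|\,\|P\|\le C^{d+1}\|P\|\,M_R.$$

The polynomial $F=R\circ X=\sum_\alpha F_\alpha u^\alpha$ is homogeneous of degree $2d$ in $u=(Z,\Omega)$. Its top Hermite component shows that $\|F\|_2^2\ge\sum_\alpha\alpha!F_\alpha^2$. By Cauchy–Schwarz,

$$|F(u)|\le\|F\|_2\,|u|^{2d}/\sqrt{(2d)!}\quad\text{for complex }u.$$

Thus $M_R\le C^d\|R(X)\|_2/d!$, and therefore $\|W(X)\|_2\le C^{d+1}\|P\|/d!$.

Gaussian hypercontractivity gives $\|W(X)\|_4\le3^d\|W(X)\|_2$ and

$$\|\langle X,A\rangle^d\|_4=\|\langle X,A\rangle\|_{4d}^d\le\big(4d\sqrt m\,\|A\|_{\rm F}\big)^d\le C^d\,d!\,\|A\|_{\rm F}^d.$$

Hölder's inequality completes the proof. ∎

Averaging over $Z$ produces an unbiased polynomial sketch estimator for $P$:

$$T_P(\Omega,Y):=\mathbb E_Z\big[W(X)\operatorname{tr}(Z^\top Y)^d\big].\tag{4.2}$$

It obeys the same norm bound. It is exchangeable because a common permutation of the columns of $Z$ and $\Omega$ fixes $X$. The proposition also shows that

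$$\mathcal S_m=\operatorname{span}\{\langle X,\cdot\rangle^d:\ X\in\mathbb M,\ \operatorname{rank}X\le r,\ d\ge0\},\tag{4.3}$$

where the inclusion from right to left follows by differentiation.

### 4.4. Proof of Theorem 1.1

Let $q$ be a bounded Borel function on $\mathcal K$ that satisfies (1.2) weakly in the interior. We claim that

$$\inf_{P\in\mathcal S_m}\sup_{\mathcal K}|P-Q|\le\sup_{\mathcal K}|q-Q|.\tag{4.4}$$

Translate so that $0$ is an interior point of $\mathcal K$, and fix $\varepsilon>0$. For $t<1$, the function $q(tA)$ is a weak solution on a neighborhood of $\mathcal K$. Mollify it to obtain a smooth solution $\tilde q$ on a convex neighborhood of $\mathcal K$. When $t$ is close to one and the mollifier is narrow, uniform continuity of $Q$ gives $\sup_{\mathcal K}|\tilde q-Q|\le\sup_{\mathcal K}|q-Q|+\varepsilon$.

Fact 4.2 approximates $\tilde q$ uniformly on $\mathcal K$ by entire solutions. The real parts of their Taylor polynomials lie in $\mathcal S_m$. This proves (4.4).

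By Proposition 4.4, we may apply (4.4) to the mean of any estimator, which gives the lower bound in (a). Sums of the estimators (4.2) give the matching upper bound. If $Q$ is a weak solution, take $q=Q$ to see that the least bias is zero. Conversely, a uniform limit of solutions is a weak solution.

Necessity in (b) is Proposition 4.4. For sufficiency, expand $Q(A_0+B)=\sum_dP_d(B)$. Each $P_d$ lies in $\mathcal S_m$, and $\|P_d\|\le C_0\rho^{-d}$ for some $C_0,\rho>0$. Define

$$T(\Omega,Y)=\sum_{d\ge0}T_{P_d}(\Omega,\,Y-A_0\Omega),$$

with the value zero where the series fails to converge absolutely. By Proposition 4.5, the $L^2$ norms of the terms are summable, uniformly for $\|A-A_0\|_{\rm F}\le\rho/(2C)$. On this ball, $T$ is unbiased and has bounded variance. If $Q$ is entire, $\rho$ can be arbitrarily large. ∎

### 4.5. Proof of Corollary 1.2

By (4.3), orthogonal conjugation preserves $\mathcal S_m$. Averaging $P$ over conjugations does not increase its distance to $Q$. It therefore suffices to prove the last assertion of the corollary.

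Put $X_t=\sum_{j=1}^{2m}t_j\omega_j\omega_j^\top$. The means in question are spanned by the polynomials $A\mapsto\mathbb E\langle X_t,A\rangle^d$. These are invariant, and they belong to $\mathcal S_m$ by (4.3). Suppose that an invariant $P\in\mathcal S_m$, homogeneous of degree $d$, is orthogonal to all those of degree $d$. By (4.1), $\mathbb E\,P(X_t)=0$ for every $t$.

Let $j=\min\{2m,N\}$, and let $G$ be an $N\times j$ standard normal matrix. Rotational invariance gives $\mathbb E\,P(G\Sigma G^\top)=0$ for every $\Sigma\succ0$. The matrix $G\Sigma G^\top$ is orthogonally similar to $M\oplus0$, where $M=\Sigma^{1/2}G^\top G\Sigma^{1/2}$ is Wishart. Thus

$$\int_{M\succ0}P(M\oplus0)\,(\det M)^{(N-j-1)/2}\,e^{-\operatorname{tr}(\Sigma^{-1}M)/2}\,\mathrm dM=0\quad\text{for all }\Sigma\succ0.$$

Uniqueness of Laplace transforms forces the polynomial $P(M\oplus0)$ to vanish identically. By invariance, $P\circ X=0$. Fact 4.1(2) now gives $P(\partial)P=0$, so $P=0$. ∎

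### 4.6. Proof of Theorem 1.3

Call a sketch estimator *null* if its mean is zero for every $A\in\mathbb M$. Call it *$i$-null* if its mean given $\Omega_{-i}$ is zero for every $A\in\mathbb M$.

**Proposition 4.6.** *Every null polynomial $S(\Omega,Y)$ is a sum $S_1+\dots+S_m$ in which $S_i$ is an $i$-null polynomial.*

*Proof.* Scaling $A$ shows that the parts of $S$ that are homogeneous in $Y$ are separately null. We may therefore work in the space of polynomials that are homogeneous of degree $d$ in $Y$. Let $\Lambda$ be a linear functional on this space that annihilates the $i$-null elements for every $i$. It suffices to prove that $\Lambda$ annihilates every null element.

*Step 1: $\Lambda$ is represented by a polynomial.* Use the basis $\mathrm{He}_\alpha(\Omega)Y^\beta$ with $|\beta|=d$, where $\mathrm{He}_\alpha$ is a product of Hermite polynomials. The monomial $(A\Omega)^\beta$ has degree at most $d$ in $\omega_i$. Hence a basis element is $i$-null whenever its Hermite degree in $\omega_i$ exceeds $d$. It follows that

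$$f(Z,\Omega):=\sum_{\alpha,\beta}\frac{\Lambda(\mathrm{He}_\alpha Y^\beta)}{\alpha!\,\beta!}\,\mathrm{He}_\alpha(\Omega)Z^\beta$$

is a polynomial of degree at most $d$ in each $\omega_i$. By Hermite orthogonality,

$$\Lambda(S)=\mathbb E\big[f(\partial_Y,\Omega)S(\Omega,Y)\big].$$

We also record the chain rule. For $R$ homogeneous of degree $d$,

$$R(\partial)\big[S(\Omega,A\Omega)\big]=(R\circ X)(\partial_Y,\Omega)\,S(\Omega,Y).\tag{4.5}$$

*Step 2: With $\Omega_{-i}$ fixed, $f$ depends only on $X$.* Let $\mathcal U$ be the finite-dimensional space of polynomials in $(\omega_i,Y)$ that have degree at most $d$ in $\omega_i$ and are homogeneous of degree $d$ in $Y$. On $\mathcal U$, define

$$L_{\Omega_{-i}}(S)=\mathbb E_{\omega_i}\big[S(\omega_i,A\Omega)\big],\qquad\ell_{\Omega_{-i}}(S)=\mathbb E_{\omega_i}\big[f(\partial_Y,\Omega)S\big].$$

The first map takes values in the homogeneous polynomials of degree $d$ in $A$, and the second is scalar. Both depend polynomially on $\Omega_{-i}$.

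Over the field of rational functions of $\Omega_{-i}$, choose a basis $K_1,\dots,K_n$ for the kernel of $L$, and clear denominators. Outside a proper algebraic set of $\Omega_{-i}$, these vectors span $\ker L_{\Omega_{-i}}$. For any polynomial $p(\Omega_{-i})$, the product $pK_l$ is $i$-null, so

$$0=\Lambda(pK_l)=\mathbb E\big[p(\Omega_{-i})\,\ell_{\Omega_{-i}}(K_l)\big].$$

Taking $p=\ell(K_l)$ shows that $\ell(K_l)$ vanishes identically.

For generic $\Omega_{-i}$, the functional $\ell$ therefore factors through $L$. That is, $\ell(S)=R(\partial)L(S)$ for some homogeneous $R$ of degree $d$, which may depend on $\Omega_{-i}$. By (4.5), $f$ and $R\circ X$ define the same functional on $\mathcal U$. Both have degree at most $d$ in $\omega_i$, so they agree as polynomials in $(Z,\omega_i)$.

By continuity, $f$ is invariant under every linear substitution of $(Z,\Omega)$ that preserves $X$ and changes at most one column of $\Omega$.

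*Step 3: $f$ is invariant under $\mathsf G$.* The substitutions from Step 2 include $(Z,\Omega)\mapsto(ZB^{-\top},\Omega B)$, where $B$ rescales one column or adds a multiple of another column to it. These matrices generate $\mathrm{GL}_m(\mathbb R)$, which is Zariski dense in $\mathrm{GL}_m(\mathbb C)$. This settles the general case.

In the symmetric case, Step 2 also allows each swap $z_i\leftrightarrow\omega_i$ and each shear $Z\mapsto Z+\Omega B$ with $B^\top=-B$. Conjugating a shear by all $m$ swaps gives $\Omega\mapsto\Omega+ZB$. The tangent directions of the changes of basis and the two families of shears span a space of dimension $m^2+m(m-1)$. This is the whole Lie algebra of $\mathsf G$. Thus $f$ is invariant under the identity component $\mathrm{SO}_{2m}(\mathbb C)$. A single swap has determinant $-1$ and supplies the other component.

*Step 4: Conclusion.* Fact 4.1(1) gives $f=R\circ X$ for a single polynomial $R$, which we may take to be homogeneous of degree $d$. If $S$ is null, then (4.5) yields

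$$\Lambda(S)=R(\partial)\,\mathbb E\big[S(\Omega,A\Omega)\big]=0.\qquad∎$$

To pass beyond polynomials, we need an approximation that preserves the mean exactly.

**Lemma 4.7.** *For independent standard normal $A$ and $\Omega$, every square-integrable null estimator is an $L^2$ limit of null polynomials.*

*Proof.* Let $\mathcal H_d$ be the closed subspace of $L^2$ whose members are, for almost every $\Omega$, polynomials of degree at most $d$ in $A\Omega$. Let $\Pi_d$ be the orthogonal projection onto polynomials of degree at most $d$, acting on the variable $A$ alone.

For fixed $\Omega$, a function of $A\Omega$ depends only on an orthogonal projection of $A$. Since the Gaussian measure is a product measure, $\Pi_d$ preserves this property. It also commutes with averaging over $\Omega$. Hence a null $S$ is the limit of the null elements $\Pi_dS\in\mathcal H_d$.

Next, the polynomials $p(\Omega)(A\Omega)^\beta$ with $|\beta|\le d$ span a dense subspace of $\mathcal H_d$. Indeed, suppose $F\in\mathcal H_d$ is orthogonal to all of them. By Hölder's inequality, each function $\mathbb E_A[F\cdot(A\Omega)^\beta]$ of $\Omega$ lies in $L^{3/2}$. It is orthogonal to the polynomials, which are dense in $L^3$, so it vanishes. For almost every $\Omega$, the function $F(\Omega,\cdot)$ is then orthogonal to itself. Thus $F=0$.

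Finally, nullity imposes finitely many continuous linear constraints on $\mathcal H_d$. A dense subspace remains dense after intersection with a closed subspace of finite codimension. ∎

*Proof of Theorem 1.3.* Subtract the Girard–Hutchinson estimator from $T$ to obtain a null estimator $S$. For (a), decompose $S$ by Proposition 4.6 and set $T_i=\omega_i^\top A\omega_i+mS_i$. For (b), first approximate $S$ by Lemma 4.7.

If $T$ is exchangeable, average the representation over all reorderings of the test vectors, grouping terms by the vector left out. This operation fixes $T$, preserves (1.1), and does not increase $L^2$ distances. ∎

### 4.7. Proof of Theorem 3.1

**Lower bound.** We construct $k+1$ matrices at which the means of all invariant polynomial estimators satisfy a linear relation. Put $\eta=1/(k-1)$ and

$$x_i=\tfrac\eta2\big(1+\cos(i\pi/k)\big),\qquad i=0,\dots,k.$$

Let $D$ be diagonal, with two copies of each $x_i$. Form $A_i$ by deleting both copies of $x_i$ and padding with zeros to dimension $N$. Then

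$$\tau_i:=\operatorname{tr}A_i=\eta k-\eta\cos(i\pi/k)\in[1,\eta(k+1)]\subset[1,2],$$

so $A_i\in\mathcal K$. Let $c_i=\prod_{l\ne i}(\tau_i-\tau_l)^{-1}$ be the divided-difference weights.

By Corollary 1.2, the invariant members of $\mathcal S_m$ are spanned by the Taylor coefficients, in $t$, of

$$F_t(A)=\mathbb E\exp\Big(\tfrac12\sum_{j=1}^{2m}t_j\,\omega_j^\top A\omega_j\Big)=\prod_{j=1}^{2m}\det(I-t_jA)^{-1/2}.$$

We have $F_t(A_i)=F_t(D)\prod_{j=1}^{2m}(1-t_jx_i)$. This is a polynomial of degree at most $k-1$ in $\tau_i$. Therefore, $\sum_ic_iP(A_i)=0$ for every invariant $P\in\mathcal S_m$, and

$$\operatorname{bias}_m(\log\operatorname{tr},\mathcal K)\ge\frac{|\sum_ic_i\log\tau_i|}{\sum_i|c_i|}.$$

By the mean value theorem for divided differences, the numerator is at least $k^{-1}(\eta(k+1))^{-k}$. The weights alternate in sign, and the $\tau_i$ are the extreme points of a rescaled Chebyshev polynomial of degree $k$. The denominator is thus the modulus of its leading coefficient, $2^{k-1}\eta^{-k}$. The ratio is at least $2k^{-1}(2k+2)^{-k}\ge(4k)^{-k}$.

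**Upper bound.** We truncate the zonal expansion of $e^{-\operatorname{tr}A}$. For a partition $\lambda$, let $|\lambda|$ be its size and $\ell(\lambda)$ its number of parts. Put $(a)_\lambda=\prod_i(a-\frac{i-1}2)_{\lambda_i}$, using rising factorials. Let $C_\lambda$ be the zonal polynomial of [22] divided by $|\lambda|!$.

**Fact 4.8 (Zonal polynomials [22, Ch. 7], [8, Chs. XI–XII]).** Let $S$ be a $j\times j$ psd matrix, and let $\ell(\mu)\le j\le n$.

1. The polynomial $C_\lambda$ is homogeneous of degree $|\lambda|$, depends only on the nonzero eigenvalues, and is nonnegative on psd matrices. Also, $\sum_{|\lambda|=d}C_\lambda(A)=(\operatorname{tr}A)^d/d!$.
2. If $G$ is $N\times j$ standard normal, then $\mathbb E\,C_\lambda(G^\top AG/2)=(j/2)_\lambda C_\lambda(A)$.
3. If $\lambda=\mu+(1^j)$ and $a=(j+1)/2$, then $(a)_\lambda C_\lambda(S)=(a)_\mu\det(S)\,C_\mu(S)$.
4. If $B$ is the leading $j\times j$ block of a uniformly random rank-$p$ orthogonal projector on $\mathbb R^n$, then $\mathbb E\,C_\mu(S^{1/2}BS^{1/2})=C_\mu(S)(p/2)_\mu/(n/2)_\mu$.
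5. If $U$ is the leading $j\times j$ block of a Haar orthogonal $n\times n$ matrix, then $\sum_{\ell(\mu)\le j}C_\mu(-S)/(n/2)_\mu=\mathbb E\exp\big(2\mathrm i\operatorname{tr}(S^{1/2}U)\big)$.

For psd $A$ and $j\ge1$, define $\Phi_j(A)=\sum_{\ell(\lambda)=j}C_\lambda(-A)$. We claim that

$$|\Phi_j(A)|\le\frac{(2\operatorname{tr}A)^j}{(j!)^2}.\tag{4.6}$$

Set $S=G^\top AG/2$ and $a=(j+1)/2$. Write $\lambda=\mu+(1^j)$, and note that

$$(b)_\lambda=(b)_{(1^j)}(b+1)_\mu,\qquad(j/2)_{(1^j)}=\frac{j!}{2^j},\qquad(a)_{(1^j)}=\frac{(j+1)!}{2^j}.$$

Items 2 and 3 give

$$\Phi_j(A)=\frac{(-4)^j}{j!\,(j+1)!}\ \mathbb E\Bigg[\det(S)\sum_{\ell(\mu)\le j}\frac{(a)_\mu}{(a+1)_\mu}\,\frac{C_\mu(-S)}{(j/2+1)_\mu}\Bigg].$$

Item 1 gives absolute convergence, which justifies exchanging sums and expectations. By item 4 with $p=j+1$ and $n=j+3$, the inner sum is an average of sums of the type in item 5 with $n=j+2$. Its modulus is therefore at most one. The Cauchy–Binet formula gives

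$$\mathbb E\det S=2^{-j}j!\,e_j(A)\le2^{-j}(\operatorname{tr}A)^j,$$

where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. This proves (4.6).

Now let $\Psi(A)=\sum_{\ell(\lambda)\le2m}C_\lambda(-A)$. By item 2 with $j=2m$, each term is a multiple of an average of polynomials in $G^\top AG$, where $G$ has $2m$ columns. These polynomials are spanned by powers of $\langle GMG^\top,A\rangle$ with $M$ symmetric. Hence each term lies in $\mathcal S_m$ by (4.3). Put $s_0=k\log k$ and

$$q(A)=\int_0^{s_0}\frac{e^{-s}-\Psi(sA)}{s}\,\mathrm ds.$$

Termwise integration shows that $q$ is a uniform limit on $\mathcal K$ of members of $\mathcal S_m$.

Compare $q$ with $\log\tau=\int_0^\infty(e^{-s}-e^{-s\tau})\,\mathrm ds/s$ at $\tau=\operatorname{tr}A\in[1,2]$. Since $e^{-s\tau}-\Psi(sA)=\sum_{j\ge k}\Phi_j(sA)$, the bound (4.6) gives

$$|q(A)-\log\operatorname{tr}A|\le e^{-s_0}+\sum_{j\ge k}\frac{(4s_0)^j}{j\,(j!)^2}.$$

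Consecutive terms have ratio at most $4k\log k/(k+1)^2\le0.9$. Stirling's bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$ shows that the right side is at most

$$k^{-k}+\frac{10}{2\pi k^2}\left(\frac{4e^2\log k}{k}\right)^k\le\left(\frac{30\log k}{k}\right)^k.$$

Theorem 1.1(a) completes the proof. ∎

### 4.8. Proof of Proposition 2.1

Let $\mathcal E$ be the event that the entrywise product of $\omega_1$ and $\omega_2$ is $\pm(1,-1,-1)$. It has probability $1/4$ and is independent of $\omega_1$. Let $\sigma(\omega)$ be the product of the last two entries of $\omega$. On $\mathcal E$, we have $\sigma(\omega_1)=\sigma(\omega_2)$, and the span of the test vectors contains the first coordinate vector. The data then determine $a_{11}$. Thus

$$T=\tfrac12\big(\omega_1^\top A\omega_1+\omega_2^\top A\omega_2\big)+\mathbf 1_{\mathcal E}\,\sigma(\omega_1)\,a_{11}^4$$

is an exchangeable unbiased trace estimator.

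Write $\partial_{1j}=\partial/\partial a_{1j}$ and $\mathcal D=(\partial_{11}^2-\partial_{12}^2)(\partial_{11}^2-\partial_{13}^2)$. Define $\Lambda(S)=\mathbb E_A\mathbb E_\Omega[\sigma(\omega_1)\,\mathcal DS]$. Gaussian integration by parts extends $\Lambda$ to a continuous functional on $L^2$.

Outside $\mathcal E$, the first row of $\Omega$ equals the second or third row up to sign. One of the four linear factors of $\mathcal D$ then annihilates every function of $A\Omega$. Consequently, we may replace $\sigma(\omega_1)$ by $\sigma(\omega_2)$ when applying $\Lambda$ to a sketch estimator.

For a basic estimator $T_i$ in (1.1), use the factor determined by $\Omega_{-i}$ and average over $\omega_i$. Since $\mathcal D\operatorname{tr}A=0$, the result is zero. Hence $\Lambda$ vanishes on square-integrable leave-one-out estimators and on their limits. However, $\Lambda(T)=4!\cdot\mathbb P(\mathcal E)=6$. ∎
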